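\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\etaRe}{\eta_{\operatorname{Re}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{On contraction coefficients of phase-covariant Gaussian channels at thermal states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contraction coefficient records the largest fraction of relative entropy that can survive a quantum channel. Hirche, Rouz\'e and Stilck Fran\c{c}a stated a formula for this coefficient for tensor powers of Gaussian attenuators, amplifiers and additive noise channels at products of faithful thermal states, assuming the constrained minimum output entropy conjecture. We simplify its proof in two ways. First, for equal reference energies and under the conjecture, we replace their argument by a tangent-line estimate. Second, we give a short direct proof of the whole formula, which needs no conjecture and covers the unequal energies that their argument does not reach. It follows the variational scheme of OpenAI's proof of the entropy photon-number inequality, with two explicit decompositions of the logarithmic mean in place of the interpolation theorem used there. The formula persists under mean energy bounds that the reference state satisfies; the threshold originally stated is correct when read per mode. Finally, the conjecture itself follows for inputs of finite energy, amplifiers included.
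\end{abstract}

\tableofcontents

\section{Introduction}

Noise never makes two quantum states easier to tell apart. For the relative entropy this is the data processing inequality $D(\Phi(\rho)\|\Phi(\sigma))\le D(\rho\|\sigma)$. Once the channel $\Phi$ and the reference state $\sigma$ are fixed, the loss is quantified by the contraction coefficient
\begin{align}\label{eq:eta}
\etaRe(\Phi,\sigma):=\sup_{0<D(\rho\|\sigma)<\infty}\frac{D(\Phi(\rho)\|\Phi(\sigma))}{D(\rho\|\sigma)}\,.
\end{align}
Its classical theory goes back to Ahlswede and G\'acs \cite{AG}. Classically, the coefficient of a product channel at a product state is the largest coefficient of a factor \cite{Rag}. For quantum channels this rule can fail \cite{Cao}.

The main result on Gaussian channels of Hirche, Rouz\'e and Stilck Fran\c{c}a \cite[Theorem 8.8]{HRS} asserts the rule, with explicit constants, for attenuators, amplifiers and additive noise channels at products of thermal states. It assumes the constrained minimum output entropy (CMOE) conjecture \cite{GSE}. Its proof uses a finite-rank approximation lemma and a calculus lemma, and establishes the upper bound only when the thermal states have equal energies (Remark~\ref{rem:gap}).

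The conjecture was settled for one mode in \cite{DTG}, with a variational proof in \cite{BR}, and for entanglement-breaking channels in \cite{DP}. For finite-energy inputs, OpenAI's proof of the entropy photon-number inequality \cite{OAI} gives it for attenuators and, by a limit, for additive noise. Beigi and Mehrabi \cite{BM} treat additive noise and heating attenuators through qubit inequalities and a central limit argument, and leave amplifiers open. When the reference state is invariant under an attenuator, the coefficient is also determined by the modified logarithmic Sobolev inequality of Carlen and Maas \cite{CM}.

In Section~\ref{sec:gauss} we state the theorem and show that the conditional statement for equal energies takes a few lines, with neither lemma of \cite{HRS}. Sections~\ref{sec:metric} and~\ref{sec:proof} prove the full statement and use none of the results just listed. The idea is that a counterexample would produce an extremal state. At that state, the second-order condition forces the entropy production to contract by more than the first-order condition allows.

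This scheme is due to \cite{OAI}, as are the regularization by a thermal replacement and a moment penalty, and the use of the thermal-balance defect. Our Proposition~\ref{prop:transfer} is essentially the case of the four-weight interpolation theorem of \cite{OAI} in which one spectral parameter is constant. The proof there inverts $\sin u/u$ on a complex domain by a covering argument and then applies the Herglotz representation twice. Our contribution is a direct proof of the case needed: a monotonicity observation if the channel heats the reference state, and one explicit Cauchy integral if it cools it. Moreover, we optimize a single state and treat each mode separately, so amplifiers and unequal energies cost nothing extra.

\paragraph{Some notations:} We consider $n$ modes with annihilation operators $a_j$, and set $N=\sum_ja_j^\dagger a_j$ and $M=1+N$. The thermal state of mean energy $E>0$ is $\sigma(E)\propto e^{-\beta(E)a^\dagger a}$. Its von Neumann entropy is $H(\sigma(E))=g(E)$, where
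\begin{align*}
g(E)=(E+1)\ln(E+1)-E\ln E\,,\qquad \beta(E)=g'(E)=\ln\frac{E+1}{E}\,.
\end{align*}
We use data processing and the joint lower semicontinuity of $D$. We also use that the states with $\tr\rho N\le e$ form a trace-norm compact set, on which $H$ is continuous and at most $ng(e/n)$ \cite{Hol}. Inequalities and traces involving unbounded operators are meant in the sense of quadratic forms.

\section{Contraction coefficients of Gaussian channels}\label{sec:gauss}

We begin with the statement of the theorem, and then explain its relation to the conjecture.

\subsection{The channels and the main result}

Let $\chi_T(z)=\tr Te^{za^\dagger-\bar za}$. The phase-covariant Gaussian channel with gain $\lambda>0$ and noise $c\ge\max\{0,\lambda-1\}$ is defined by
\begin{align}\label{eq:channel}
\chi_{\Phi_{\lambda,c}(T)}(z)=\chi_T(\sqrt\lambda\,z)\,e^{-(c+\frac{1-\lambda}2)|z|^2}\,.
\end{align}
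With environment energy $E_0\ge0$, the attenuator has $\lambda\le1$ and $c=(1-\lambda)E_0$, the amplifier has $\lambda\ge1$ and $c=(\lambda-1)(E_0+1)$, and the additive noise channel has $\lambda=1$ and $c=E_0$. (The attenuator with $\lambda=0$ is constant and has coefficient $0$.) The channel preserves finiteness of photon-number moments. It sends mean energy $E$ to $E':=\lambda E+c$, and $\sigma(E)$ to $\sigma(E')$. The condition on $c$ reads
\begin{align}\label{eq:cp}
\lambda E\le E'\,,\qquad \lambda(E+1)\le E'+1\,.
\end{align}

\begin{theorem}\label{thm:main}
Let $\Phi=\bigotimes_{j=1}^n\Phi_{\lambda_j,c_j}$ and $\sigma=\bigotimes_{j=1}^n\sigma(E_j)$ with all $E_j>0$. Put $E_j'=\lambda_jE_j+c_j$, $\beta_j=\beta(E_j)$ and $\beta_j'=\beta(E_j')$. Then
\begin{align*}
\etaRe(\Phi,\sigma)=\max_j\eta_j\,,\qquad \eta_j:=\lambda_j\,\frac{\beta_j'}{\beta_j}\,.
\end{align*}
The supremum \eqref{eq:eta} is unchanged if the mean energy of each mode is bounded by some $p\ge\max_jE_j$, or if the total mean energy is bounded by some $p\ge\sum_jE_j$.
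\end{theorem}

Identical factors give the three formulas of \cite{HRS}. There the threshold $p\ge\max_jE_j$ is printed for the total energy, which cannot be right (Remark~\ref{rem:energy}).

Every state with $D(\rho\|\sigma)<\infty$ has finite energy. Indeed, measure the photon numbers $k_j$ and apply the classical inequality $\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f$ to $f=\frac12\sum_j\beta_jk_j$. For states of finite energy,
\begin{align}\label{eq:D}
D(\rho\|\sigma)=\sum_j\Big(g(E_j)+\beta_j\big(\tr\rho\,a_j^\dagger a_j-E_j\big)\Big)-H(\rho)\,,
\end{align}
and the same formula holds at the output, with reference state $\sigma':=\Phi(\sigma)$.

\subsection{Equal energies and minimum output entropy}\label{sec:equal}

Let $\Phi=\Phi_{\lambda,c}^{\otimes n}$ and $k(s)=g(\lambda g^{-1}(s)+c)$. The CMOE conjecture states that
\begin{align}\label{eq:cmoe}
H(\Phi(\rho))\ge n\,k\big(H(\rho)/n\big)\,.
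\end{align}
Take $\sigma=\sigma(E)^{\otimes n}$, $s=g(E)$ and $\eta=\lambda\beta(E')/\beta(E)=k'(s)$. The energy terms in \eqref{eq:D} cancel, and
\begin{align}\label{eq:tangent}
\eta D(\rho\|\sigma)-D(\Phi(\rho)\|\sigma')=H(\Phi(\rho))-n\Big[k(s)+k'(s)\Big(\frac{H(\rho)}n-s\Big)\Big]\,.
\end{align}
The bracket is a tangent line of $k$, so \eqref{eq:cmoe} gives $\etaRe(\Phi,\sigma)\le\eta$ as soon as $k$ is convex. Convexity is well known, and here is a proof. The mean $m(x,y)=\int_0^1(\frac \theta x+\frac{1-\theta}y)^{-1}d\theta$ is increasing and homogeneous, and $m(E,E+1)=E(E+1)\beta(E)$. By \eqref{eq:cp},
\begin{align*}
\frac{d\ln\eta}{dE}=\frac1{m(E,E+1)}-\frac{\lambda}{m(E',E'+1)}\ge0\,.
\end{align*}
This completes the conditional proof of the upper bound for equal energies. Conversely, one can match entropies as in \cite{BM}.

\begin{corollary}\label{cor:cmoe}
Inequality \eqref{eq:cmoe} holds for every $n$, every $\Phi_{\lambda,c}$ and every state $\rho$ of finite energy.
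\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, \eqref{eq:tangent} is nonnegative for all $s>0$, and $0\le k'(s)\le1$. Let $s\to H(\rho)/n$.
\end{proof}

\begin{remark}\label{rem:gap}
For unequal energies, the estimates in \cite{HRS} bound the output relative entropy by $\sum_j\eta_jd_j$, where $d_j=g(E_j)+\beta_j(\tr\rho\,a_j^\dagger a_j-E_j)-H(\rho)/n$. The $d_j$ sum to $D(\rho\|\sigma)$ but can be negative, so $\eta_j$ cannot be replaced by $\max_j\eta_j$. For example, at $\rho=\sigma$ this bound is strictly positive unless all $\eta_j$ agree, whereas $D(\rho\|\sigma)=0$. We know of no way to deduce the unequal case from \eqref{eq:cmoe}.
\end{remark}

\section{Comparison of quantum metrics}\label{sec:metric}

This section contains the one inequality on which the proof rests. It involves no Gaussian structure.

\subsection{Weights and their comparison}

A \emph{weight} is a positive function $f(x,y)$ on $(0,\infty)^2$ that is homogeneous of degree one. Let $\rho$ be a faithful state with eigenvalues $p_i$ and eigenvectors $\psi_i$. For trace-class $X$, put
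\begin{align*}
Q^\rho_f(X)=\sum_{i,k}\frac{|\langle\psi_i|X|\psi_k\rangle|^2}{f(p_i,p_k)}\in[0,\infty]\,.
\end{align*}
We need the logarithmic mean $\Lambda(x,y)=\frac{x-y}{\ln x-\ln y}$ and its tilt $\Lambda_E(x,y)=\Lambda(Ex,(E+1)y)$, and we abbreviate $Q_{\Lambda_E}$ to $Q_E$. Direct integration gives
\begin{align}\label{eq:int}
\frac1{\Lambda}=\int_0^1\frac{ds}{sx+(1-s)y}\,,\qquad
\frac1{\Lambda_E}=\int_0^1\frac{ds}{(E+s)(sx+(1-s)y)}\,.
\end{align}

\begin{tcolorbox}
\textbf{Comparison of weights:} Fix a channel $\Psi$ and a faithful state $\rho$ with faithful image $\omega=\Psi(\rho)$. Let $\cT$ be the space of traceless operators with finitely many nonzero entries in the basis $(\psi_i)$. We write $f\to f'$ if
\begin{align*}
Q^\omega_{f'}(\Psi(X))\le Q^\rho_f(X)\qquad\text{for all }X\in\cT\,.
\end{align*}
\end{tcolorbox}

A comparison survives if $f$ is decreased, if $f'$ is increased, or if both are multiplied by the same positive constant. The next rules are standard in the theory of operator means and monotone metrics \cite{KA,Petz}, and are used in the same way in \cite{OAI}.

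\begin{lemma}\label{lem:rules}
\begin{itemize}
\item[(i)] $x\to x$ and $y\to y$.
\item[(ii)] If $f_1\to f_1'$ and $f_2\to f_2'$, then $f_1+f_2\to f_1'+f_2'$.
\item[(iii)] If $f_s\to f_s'$ for all $s$, then $(\int d\nu(s)/f_s)^{-1}\to(\int d\nu(s)/f'_s)^{-1}$ for any positive measure $\nu$ for which these are weights.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Taking the supremum over bounded $Y$, we have
\begin{align}\label{eq:var}
Q^\omega_x(Z)=\sup_Y\big\{2\re\tr Y^\dagger Z-\tr\omega YY^\dagger\big\}\,.
\end{align}
Insert $Z=\Psi(X)$ and the Schwarz inequality $\Psi^*(YY^\dagger)\ge\Psi^*(Y)\Psi^*(Y)^\dagger$. Taking adjoints gives $y\to y$.

(ii) Split $X=X_1+X_2$, where $X_l$ is $X$ multiplied entrywise by $f_l/(f_1+f_2)$. This multiplier is constant on the diagonal, so $X_l\in\cT$. Also $Q^\rho_{f_1}(X_1)+Q^\rho_{f_2}(X_2)=Q^\rho_{f_1+f_2}(X)$. At the output, use $\frac{|w_1+w_2|^2}{f_1'+f_2'}\le\frac{|w_1|^2}{f_1'}+\frac{|w_2|^2}{f_2'}$ entrywise.

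(iii) Integrate the inequalities.
\end{proof}

\subsection{Tilting the logarithmic mean}

\begin{proposition}\label{prop:transfer}
Suppose that $\Lambda\to\eta\Lambda$ with $0<\eta\le1$. Given any $E,E'>0$, put $\beta=\beta(E)$, $\beta'=\beta(E')$ and
\begin{align}\label{eq:mu}
\mu=\min\Big\{\frac{E'}E,\ \frac{E'+1}{E+1},\ \frac{\eta\beta}{\beta'}\Big\}\,.
\end{align}
Then $\mu\,Q^\omega_{E'}(\Psi(X))\le\eta\,Q^\rho_E(X)$ for every trace-class $X$.
\end{proposition}

The case $E'<E$ needs one explicit function. Let $\phi(t)=\frac{e^t-1}t=\int_0^1e^{st}ds=e^t\phi(-t)$. For $b>0$ and $t=\ln(x/y)$, set
\begin{align*}
v=\ln\frac{\phi(t)}{\phi(b)}\,,\qquad u=\ln\frac{\phi(-b)}{\phi(-t)}=t-b-v\,,\qquad r_b(x,y)=\frac{u}{y(e^v-1)}>0\,.
\end{align*}
Formulas at $t=b$ are understood by continuity.

\begin{lemma}\label{lem:r}
\begin{itemize}
\item[(i)] $r_b(x,y)=\int_0^\infty\frac{d\nu(s)}{x+sy}$ for a positive measure $\nu$ depending on $b$.
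\item[(ii)] $b\,\partial_br_b\le\frac{v}{y(e^v-1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
By homogeneity, let $y=1$.

(i) The integral formula for $\phi$ shows that $\im\phi(t)>0$ for $0<\im t\le\pi$. Hence $r_b$ is holomorphic in $x=e^t$ off $(-\infty,0]$, and continuous up to either side of the open cut. It tends to $0$ at infinity and is $O(|\ln x|)$ at $0$. Cauchy's formula on a keyhole contour gives the representation, with $d\nu(s)=-\frac1\pi\im r_b(-s+i0)\,ds$. It remains to check the sign.

Let $t=\xi+i\pi$ and $\vartheta=\arg t\in(0,\pi)$. Then $\phi(\pm t)=\mp(1+e^{\pm\xi})/t$, so $u=u_1+i\vartheta$ and $e^v=-e^{-i\vartheta}/w$, where
\begin{align*}
u_1=\ln\frac{\phi(-b)}{|\phi(-t)|}\,,\qquad w=\frac{\phi(b)}{|\phi(t)|}\,.
\end{align*}
Thus $-\im r_b$ has the sign of $\im[u(w+e^{i\vartheta})]$, which is the sign of
\begin{align*}
S=u_1+\frac{\vartheta}{\sin\vartheta}\,(w+\cos\vartheta)\,.
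\end{align*}
Note that $|\phi(\pm t)|\le\phi(\pm\xi)$, and that $\phi(b)\phi(-b)=\big(\frac{\sinh(b/2)}{b/2}\big)^2\ge1$ increases with $b$.
\begin{itemize}
\item If $\xi\ge b$, then $u_1\ge0$ and $\cos\vartheta>0$, so $S>0$.
\item If $0\le\xi\le b$, then $we^{u_1}\ge1$, so $S\ge w-\ln w>0$.
\item If $\xi<0$, put $\kappa=\phi(b)\ge1$. From $1/|\phi(t)|\ge|t|/2>1$ we get $w\ge\kappa|t|/2>1$ and $u_1\ge\xi-\ln\kappa$. Also $\vartheta/\sin\vartheta=\vartheta|t|/\pi\ge|t|/2$. Therefore
\begin{align*}
S\ge\frac{3\xi}2+\frac{\kappa|t|^2}4-\ln\kappa\ge\frac{3\xi}2+\frac{|t|^2}4=\frac{(\xi+3)^2+\pi^2-9}4>0\,.
\end{align*}
\end{itemize}

(ii) Let $\ell=\phi'(b)/\phi(b)\in(0,1)$. Then $\partial_bv=-\ell$, $\partial_bu=-(1-\ell)$ and $b(1-\ell)=1-1/\phi(b)<1$. Convexity of $\ln\phi$ gives $v\ge\ell(t-b)$, that is, $\ell u\le(1-\ell)v$. Together with $e^v\ge1+v$, this yields
\begin{align*}
\partial_br_b=\frac{\ell ue^v-(1-\ell)(e^v-1)}{(e^v-1)^2}\le(1-\ell)\,\frac{ve^v-e^v+1}{(e^v-1)^2}\le(1-\ell)\,\frac v{e^v-1}\,.&\qedhere
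\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
We first treat $X\in\cT$, where the claim is $\mu\Lambda_E\to\eta\Lambda_{E'}$.

\textbf{Step 1: Heating, $E'\ge E$.} By \eqref{eq:int},
\begin{align*}
\frac{E+1}{\Lambda_E}=\frac1\Lambda+\beta R_E\,,\qquad R_E=\int_0^1\frac{1-s}{sx+(1-s)y}\,\frac{ds}{\beta(E)(E+s)}\,.
\end{align*}
The first factor of the integrand decreases in $s$. The second is a probability density which increases stochastically with $E$, because $(E+s)/(E'+s)$ increases in $s$. So $R_{E'}\le R_E$, and Lemma~\ref{lem:rules} gives $1/R_E\to1/R_{E'}$. With $\Lambda\to\eta\Lambda$ we obtain
\begin{align*}
(E'+1)\,Q^\omega_{E'}(\Psi(X))\le\max\{\eta,\beta'/\beta\}\,(E+1)\,Q^\rho_E(X)\,.
\end{align*}
This suffices, by \eqref{eq:mu} and $E\le E'$.

\textbf{Step 2: Cooling, $E'<E$.} Put $\zeta_b=\Lambda/\phi(b)=ye^v$ and $f_b=\Lambda(x,e^by)/\phi(b)$, so that $f_\beta=\beta\Lambda_E$. Then
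\begin{align*}
f_b=\frac{t\zeta_b-by}{t-b}=\zeta_b+h_b\,,\qquad\text{where}\qquad\frac1{h_b}=\frac{t-b}{b(\zeta_b-y)}=\frac1b\Big(\frac1{\Lambda(\zeta_b,y)}+r_b\Big)\,.
\end{align*}
Define $b_*\ge\beta$ by $\phi(b_*)=\phi(\beta)/\eta$. We claim that $f_\beta\to f_b$ for all $b\in[\beta,b_*]$.

By hypothesis $\zeta_\beta\to\zeta_b$. Lemma~\ref{lem:rules}, with \eqref{eq:int} and Lemma~\ref{lem:r}(i), gives $\Lambda(\zeta_\beta,y)\to\Lambda(\zeta_b,y)$ and $1/r_\beta\to1/r_\beta$. Hence $h_\beta\to1/\Theta(\beta)$, where
\begin{align*}
\Theta(\alpha)=\frac1\alpha\Big(\frac1{\Lambda(\zeta_b,y)}+r_\alpha\Big)\,.
\end{align*}
For $\alpha\le b$, Lemma~\ref{lem:r}(ii) gives $\alpha\,\partial_\alpha r_\alpha\le1/\Lambda(\zeta_\alpha,y)\le1/\Lambda(\zeta_b,y)$, so $\Theta$ decreases on $[\beta,b]$. Thus $1/\Theta(\beta)\le1/\Theta(b)=h_b$ and $h_\beta\to h_b$. Adding $\zeta_\beta\to\zeta_b$ proves the claim.

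If $\beta'\le b_*$, take $b=\beta'$ to get $\frac{\eta\beta}{\beta'}\Lambda_E\to\eta\Lambda_{E'}$. Otherwise take $b=b_*$ to get
\begin{align*}
\Lambda(x,e^\beta y)\to\eta\Lambda(x,e^{b_*}y)\le\eta\Lambda(x,e^{\beta'}y)\,,
\end{align*}
and hence $\frac{E'}E\Lambda_E\to\eta\Lambda_{E'}$. Either conclusion suffices.

\textbf{Step 3: General $X$.} We may assume $Q^\rho_E(X)<\infty$. If $X$ is traceless, truncate it to the first $l$ eigenvectors and restore the trace by a multiple of $|\psi_1\rangle\langle\psi_1|$. These elements of $\cT$ converge to $X$ in trace norm and in $Q^\rho_E$, so Fatou's lemma gives the claim. In general, write $X=X^0+(\tr X)\rho$. Since $\Lambda_E(p,p)=p/\beta$,
\begin{align}\label{eq:split}
Q^\rho_E(X)=Q^\rho_E(X^0)+\beta|\tr X|^2\,.
\end{align}
The same holds at the output with $\beta'$, and $\mu\beta'\le\eta\beta$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

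The forms $Q_E$ enter through the following operators, which vanish at $\rho=\sigma$:
\begin{align*}
X_j(\rho)=(E_j+1)\,a_j\rho-E_j\,\rho a_j\,,\qquad G(\rho)=\sum_j[X_j(\rho),a_j^\dagger]\,.
\end{align*}
Let $X_j'$ and $G'$ be defined in the same way with the energies $E_j'$. The Hermitian part of $G(\rho)$ is the Ornstein--Uhlenbeck generator applied to $\rho$. The next lemma is the familiar intertwining relation and entropy production formula for that generator, compare \cite{CM,OAI}.

\begin{lemma}\label{lem:defect}
Let $\rho$ be a state with $\tr\rho M^5<\infty$.
\begin{itemize}
\item[(i)] $X_j'(\Phi(\rho))=\sqrt{\lambda_j}\,\Phi(X_j(\rho))$ and $G'(\Phi(\rho))=\Phi(G(\rho))$.
\item[(ii)] If $\rho$ is faithful and $-\ln\rho\le CM^3$, then
\begin{align*}
-\tr G(\rho)(\ln\rho-\ln\sigma)=\sum_jQ^\rho_{E_j}(X_j(\rho))<\infty\,.
\end{align*}
\item[(iii)] $\tr G(\rho)M^3\le C_0$, where $C_0$ depends only on $E_1,\dots,E_n$.
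\end{itemize}
\end{lemma}
\begin{proof}
(i) Divide characteristic functions by $\chi_\sigma$ at the input and by $\chi_{\sigma'}$ at the output. By \eqref{eq:channel}, $\Phi$ becomes the substitution $z_j\mapsto\sqrt{\lambda_j}z_j$. Left and right multiplication by $a_j$ act on $\chi$ as $-\partial_{\bar z_j}-z_j/2$ and $-\partial_{\bar z_j}+z_j/2$. So $X_j$ and $X_j'$ both become $-\partial_{\bar z_j}$, while $G$ and $G'$ both become $-\sum_j\bar z_j\partial_{\bar z_j}$. Apply the chain rule.

(ii) Fix $j$ and let $a_{ik}=\langle\psi_i|a_j|\psi_k\rangle$. The entries of $X_j(\rho)$ are $a_{ik}((E_j+1)p_k-E_jp_i)$. Expanding the commutator in the basis $(\psi_i)$ gives
\begin{align*}
-\tr[X_j(\rho),a_j^\dagger](\ln\rho-\ln\sigma)=\sum_{i,k}|a_{ik}|^2\big((E_j+1)p_k-E_jp_i\big)\ln\frac{(E_j+1)p_k}{E_jp_i}\,,
\end{align*}
which is $Q^\rho_{E_j}(X_j(\rho))$. The rearrangement is allowed because $\sum_{i,k}|a_{ik}|^2(p_i+p_k)(1+|\ln p_i|+|\ln p_k|)$ is bounded by a multiple of $\tr\rho M^4$.

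(iii) The trace is the expectation in $\rho$ of
\begin{align*}
\sum_j\Big((E_j+1)\,a_j^\dagger a_j\big((M-1)^3-M^3\big)+E_j\,a_ja_j^\dagger\big((M+1)^3-M^3\big)\Big)=-3M^3+O(M^2)\,.&\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 1--4 prove the upper bound, and Step 5 the lower bound.

\textbf{Step 1: An extremal state.} Suppose that $\etaRe(\Phi,\sigma)>\max_j\eta_j$. By data processing, there are $\eta\in(\max_j\eta_j,1)$ and a state $\tau$ of finite energy with $\eta D(\tau\|\sigma)<D(\Phi(\tau)\|\sigma')$. By lower semicontinuity of the right side, this strict inequality survives three successive small changes.

First, truncate $\tau$ in the Fock basis and normalize; the left side converges by \eqref{eq:D}. Second, increase each $c_j$, updating $E_j'$ and $\sigma'$. This lowers $\eta_j$ and makes \eqref{eq:cp} strict. Hence the number $\mu_j$ given by \eqref{eq:mu} for $E_j,E_j',\eta$ exceeds $\lambda_j$. Third, replace $\Phi$ by
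\begin{align*}
\Psi=(1-\delta)\Phi+\delta\sigma'\tr\,,\qquad\text{with $\delta>0$ so small that}\quad\theta:=(1+\sqrt\delta)^2\max_j\frac{\lambda_j}{\mu_j}<1\,.
\end{align*}

On states of finite energy, define $F(\rho)=\eta D(\rho\|\sigma)-D(\Psi(\rho)\|\sigma')$. Then $F(\tau)<0=F(\sigma)$. By \eqref{eq:D},
\begin{align*}
F(\rho)=H(\Psi(\rho))-\eta H(\rho)+\sum_j\big(\eta\beta_j-(1-\delta)\lambda_j\beta_j'\big)\tr\rho\,a_j^\dagger a_j+\text{const}\,.
\end{align*}
The coefficients in the sum are positive, and entropy grows only logarithmically with energy. So the sublevel sets of $F$ have bounded energy and are compact. Therefore $F_\eps(\rho)=F(\rho)+\eps\tr\rho M^3$ has a minimizer $\rho=\rho_\eps$, and
\begin{align}\label{eq:neg}
F(\rho_\eps)\le F_\eps(\tau)\le F(\tau)/2<0\qquad\text{for all small }\eps>0\,.
\end{align}

\textbf{Step 2: The first-order condition.} Let $\omega=\Psi(\rho)$. Since $\omega\ge\delta\sigma'$, operator monotonicity of the logarithm gives $0\le-\ln\omega\le CM$. Hence
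\begin{align*}
K:=\eps M^3-\eta\ln\sigma-\Psi^*(\ln\omega-\ln\sigma')=\eps M^3+M^{1/2}AM^{1/2}
\end{align*}
with $A$ bounded. This form is closed on the domain of $M^{3/2}$, and $\frac\eps2M^3-C\le K\le CM^3$. (Constants $C$ may depend on $\eps$.) So the Gibbs state $\gamma=e^{-K/\eta}/Z$ exists, is faithful and has $\tr\gamma M^3<\infty$. For every state $\varrho$ with $\tr\varrho M^3<\infty$,
\begin{align}\label{eq:gibbs}
F_\eps(\varrho)=\eta D(\varrho\|\gamma)-D(\Psi(\varrho)\|\omega)-\eta\ln Z\,.
\end{align}
The inequality $F_\eps(\rho)\le F_\eps(\gamma)$ now forces $D(\rho\|\gamma)=0$. Thus $\rho=\gamma$, and $\eta\ln\rho+K$ is a multiple of the identity.

Applying $M^{-1/2}$ to the eigenvalue equation $K\psi_i=k_i\psi_i$ gives
\begin{align*}
\eps\|M^{5/2}\psi_i\|\le|k_i|+\|A\|\,\|M^{1/2}\psi_i\|\,.
\end{align*}
Squaring and summing against $p_i=e^{-k_i/\eta}/Z$ shows that $\tr\rho M^5<\infty$, and hence $\tr\omega M^5<\infty$. So Lemma~\ref{lem:defect}(ii) applies to both $(\rho,\sigma)$ and $(\omega,\sigma')$. Put
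\begin{align*}
I_j=Q^\rho_{E_j}(X_j(\rho))\,,\qquad I_j'=Q^\omega_{E_j'}(X_j'(\omega))\,.
\end{align*}
The operator $G(\rho)$ is traceless and $M^{3/2}G(\rho)M^{3/2}$ is trace class, so $\tr G(\rho)(\eta\ln\rho+K)=0$. Moreover $\Psi(G(\rho))=G'(\omega)$, by Lemma~\ref{lem:defect}(i) and $G'(\sigma')=0$. By parts (ii) and (iii) of that lemma,
\begin{align}\label{eq:first}
\sum_j(\eta I_j-I_j')=\eps\tr G(\rho)M^3\le C_0\eps\,.
\end{align}

\textbf{Step 3: The second-order condition.} By \eqref{eq:gibbs} and minimality, $D(\Psi(\varrho)\|\omega)\le\eta D(\varrho\|\rho)$. Take $\varrho=\rho+hX$ with $X\in\cT$ Hermitian and $h$ small. The usual finite-dimensional expansion gives $D(\rho+hX\|\rho)=\frac{h^2}2Q^\rho_\Lambda(X)+o(h^2)$.

At the output, first apply the channel $T\mapsto PTP\oplus\tr((1-P)T)$, where $P$ projects onto finitely many eigenvectors of $\omega$. Data processing and the same expansion give $Q^\omega_\Lambda(P\Psi(X)P)\le\eta Q^\rho_\Lambda(X)$. Now let $P$ increase to the identity. As $\Lambda$ is symmetric, $Q_\Lambda$ is the sum of its values on the Hermitian and anti-Hermitian parts. Thus $\Lambda\to\eta\Lambda$, and Proposition~\ref{prop:transfer} applies.

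Write $X_j=X_j(\rho)$. Lemma~\ref{lem:defect}(i) gives
\begin{align*}
X_j'(\omega)=\sqrt{\lambda_j}\,\big(\Psi(X_j)-(\tr X_j)\,\delta\sigma'\big)\,.
\end{align*}
Since $0\le\delta\sigma'\le\omega$, formula \eqref{eq:var} gives $Q^\omega_y(\delta\sigma')=Q^\omega_x(\delta\sigma')\le\delta$. Then \eqref{eq:int} and convexity of the reciprocal give $Q^\omega_{E_j'}(\delta\sigma')\le\delta\beta_j'$. Also $\mu_j\beta_j'|\tr X_j|^2\le\eta I_j$, by \eqref{eq:mu} and \eqref{eq:split}. Proposition~\ref{prop:transfer} and the triangle inequality therefore yield
\begin{align}\label{eq:second}
I_j'\le\frac{\lambda_j}{\mu_j}\,(1+\sqrt\delta)^2\,\eta I_j\le\theta\,\eta I_j\,.
\end{align}

\textbf{Step 4: The contradiction.} By \eqref{eq:first} and \eqref{eq:second}, $(1-\theta)\eta\sum_jI_j\le C_0\eps$. The Cauchy--Schwarz inequality and $\Lambda_E\le(E+1)\frac{x+y}2$ give $|\tr Y^\dagger X_j|^2\le(E_j+1)\|Y\|^2I_j$ for bounded $Y$. Hence $X_j(\rho_\eps)\to0$ in trace norm as $\eps\to0$.

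By \eqref{eq:neg} and compactness, the $\rho_\eps$ have a limit point $\rho_0$ with $F(\rho_0)<0$. Its Fock matrix elements satisfy, with $e_j$ the $j$th unit vector,
\begin{align*}
(E_j+1)\sqrt{k_j+1}\,\langle k+e_j|\rho_0|l\rangle=E_j\sqrt{l_j}\,\langle k|\rho_0|l-e_j\rangle\,,
\end{align*}
where the right side is zero if $l_j=0$. By induction, $\langle k|\rho_0|l\rangle=0$ whenever some $k_j>l_j$. Being Hermitian, $\rho_0$ is diagonal, and the recursion then gives $\rho_0=\sigma$. This contradicts $F(\sigma)=0$.

\textbf{Step 5: The lower bound.} We use the test states of \cite{HRS}. In mode $j$, take $\sigma(E_j-h)$ displaced by $\sqrt h$, and leave the other modes in their reference states. Every mode has the same mean energy as in $\sigma$, so both energy constraints hold. Mode $j$ of the output is a displacement of $\sigma(E_j'-\lambda_jh)$. By \eqref{eq:D}, the ratio in \eqref{eq:eta} equals
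\begin{align*}
\frac{g(E_j')-g(E_j'-\lambda_jh)}{g(E_j)-g(E_j-h)}\,,
\end{align*}
which tends to $\eta_j$ as $h\to0$.
\end{proof}

\begin{remark}\label{rem:energy}
A bound $p\ge\max_jE_j$ on the \emph{total} energy does not suffice. Take $\lambda_j=\frac12$, $c_j=0$ and $E_j=p=1$. If $\tr\rho N\le1$, then \eqref{eq:D} gives
\begin{align*}
D(\rho\|\sigma)\ge n\ln2-ng(1/n)\,,\qquad D(\Phi(\rho)\|\sigma')\le n\ln\tfrac32+\tfrac12\ln3\,.
\end{align*}
For large $n$ the constrained coefficient is thus below $0.6$, whereas $\eta_j=\frac{\ln3}{2\ln2}>0.79$.
\end{remark}

\section{Conclusions}

For products of one-mode phase-covariant Gaussian channels and faithful thermal states, the contraction coefficient is the largest one-mode coefficient, and no conjecture is needed to prove it. The only sharp estimate in the upper bound is Proposition~\ref{prop:transfer}, whose three constraints are the two complete positivity conditions \eqref{eq:cp} and the inequality $\eta_j\le\eta$.

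Two questions remain outside this argument. We have not treated phase-sensitive channels or correlated Gaussian reference states. We have also not extended Corollary~\ref{cor:cmoe} to states of finite entropy and infinite energy, which play no role in \eqref{eq:eta}.

\end{document}
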